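# Multivariate regression with informative Poisson coverage: minimax exponents for regional DNA methylation QTLs

Claude

*Autonomous unpublished manuscript*

## Abstract

In bisulfite sequencing, a methylation level is missing when no read covers it, and coverage can depend on the level itself. We study multivariate regression when read counts are Poisson given latent intensities. These intensities are at least a known depth $D$, have no upper bound, and may depend arbitrarily on genotypes, responses and unmeasured factors. The responses are therefore missing not at random.

We construct explicit weights, computed from the read counts, that correct convex surrogate estimators. Let $\tau$ be the complete-data rate. Under sub-Gaussian and restricted eigenvalue conditions, sparse regression coefficients are estimated, up to logarithmic factors, at the rate
$$\max_{0<t\le 1/2}\ \tau^{2t}e^{-\pi D\cot \pi t}.$$
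This equals $\tau$ exactly when $D\ge 2\pi^{-2}\log(1/\tau)$. For $p$ covariates, at most $p$ responses and sparsity at most $\sqrt p$, we prove a matching lower bound with Gaussian errors. It holds at every depth if the counts may depart from the Poisson law by $\tau$ in total variation. For exactly Poisson counts it holds outside the window $0.144<D/\log(1/\tau)<0.203$.

The same function gives upper and lower bounds for the entries of a precision matrix with bounded absolute column sums. Operator norm estimation is much harder. At fixed depth, with short reads, bounded eigenvalues and no covariates, a region of $q$ sites needs $\exp\{(1+o(1))(\log q)^2/(8D)\}$ individuals.

## 1 Introduction

Methylation quantitative trait loci (mQTLs) are genetic variants that alter methylation at CpG sites. Nearby sites are correlated and often share genetic control. It is therefore natural to regress a whole region on its surrounding SNPs, estimating both a sparse coefficient matrix and the precision matrix of the errors (Rothman et al., 2010).

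Sequencing leaves many responses unobserved. Alam et al. (2025) address this with `missoNet`, which replaces unavailable sample moments by the unbiased surrogates of Loh and Wainwright (2012) and then solves convex programs. Their guarantees require responses to be missing completely at random, and they leave more complex mechanisms for future work. Such mechanisms matter here, because coverage in bisulfite libraries varies with sequence content and methylation state (Olova et al., 2018).

### 1.1 Motivation and earlier work

Suppose a response equals $\pm1$ with equal probability, and only the value $-1$ can be lost, with probability $\rho$. The usual surrogate for its mean converges to $\rho/(2-\rho)$ instead of zero. The observed values and missingness indicators cannot reveal this bias.

A sequencer, however, also records the *number* of reads at each site. Under the Poisson coverage model (Lander and Waterman, 1988), sites read a few times carry information about sites never read. We ask how much of the bias this information can remove when the intensities are not modelled.

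The closest work concerns a single mean. Greenshtein and Ritov (2022) estimate an average of latent proportions from strata with informative Poisson sizes. Ali (2026) finds the sharp minimax exponent, of order $\log n/\log\log n$, for such an average over a fixed compact intensity range. Eckles et al. (2020) use a related idea in regression discontinuity designs, weighting a noisy measurement to balance a latent variable. Without counts, Ma et al. (2024) and Verchand et al. (2026) treat value-dependent missingness as contamination. In that setting even a Gaussian mean can be estimated only at a logarithmic rate.

Our analysis builds on work on unseen species. Good and Toulmin (1956) extrapolate Poisson counts to greater depth. Polyanskiy and Wu (2019) determine the optimal extrapolation error by duality and complex analysis, and the factor $\tau^{2t}$ in our rate is their species rate. Wu and Yang (2019) use Chebyshev polynomials to exploit a lower bound on the intensities. They obtain the exponent of the risk for support size up to a constant factor.

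### 1.2 Summary of the results

Our first contribution is the exact exponent as a function of depth. One function, $2z\log(1/\tau)+\pi D\cot\pi z$, produces both the weights and a least favourable coverage mechanism. Theorem 1 uses it to bound the error in sparse regression from above and below. When the Poisson law may be misspecified at the level $\tau$, the critical depth for the complete-data rate is $2\pi^{-2}\log(1/\tau)$. Uncorrected surrogates have worst-case bias of order $e^{-D}$, so they need about $\pi^2/2\approx4.9$ times this depth.

Our second contribution concerns dependence between sites. An inclusion–exclusion weight estimates a pairwise moment as accurately as a mean, even when the two sites share reads (Theorem 2). For a whole region, small biases accumulate. Theorem 3 locates the threshold for operator norm consistency up to logarithms, assuming short reads, bounded eigenvalues and no covariates. At fixed depth the required sample size is quasi-polynomial in the number of sites. With complete Gaussian data it is linear.

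All three lower bounds are subject to condition (8) below, which leaves one window of depths open for exactly Poisson counts. As a by-product, Proposition 1 determines the constant left open by Wu and Yang (2019), over a stated range of sample sizes.

Section 2 gives the model, Section 3 the estimators and Section 4 their properties. Section 5 discusses limitations. All proofs are in Appendix A.

### Notation

For a matrix, $\|\cdot\|_{\max}$, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the largest absolute entry, the largest absolute column sum and the spectral norm. For $v\in\mathbb R^n$, put $\|v\|_n^2=\|v\|_2^2/n$. The sub-Gaussian and sub-exponential Orlicz norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. We write $p_k(\lambda)=e^{-\lambda}\lambda^k/k!$, and $\mathbb E_\lambda$ for expectation over $N\sim\mathrm{Poisson}(\lambda)$.

Throughout, $D\ge D_0$ for a fixed $D_0\in(0,1]$. Positive constants $c,C$ depend only on $D_0$ and the constants $K,\kappa,\ell$ introduced below.

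## 2 Methods

For independent individuals $i=1,\dots,n$, let
$$Y_i=\mathbf B^{*\top}x_i+\varepsilon_i\in\mathbb R^q,\qquad \mathbb E\varepsilon_i=0,\qquad \operatorname{Cov}(\varepsilon_i)=\boldsymbol\Sigma^*=(\boldsymbol\Theta^*)^{-1}.$$
The covariates $x_i\in\mathbb R^p$ are fixed and form the rows of $\mathbf X$. Write $\mathbf S_{xx}=\mathbf X^\top\mathbf X/n$, and let $\beta_j^*$ be column $j$ of $\mathbf B^*$.

The data for individual $i$ are a collection of reads. Read $a$ covers a set of sites and reports a call $Z_{iaj}$ at each site $j$ in that set. Let $N_{ijk}$ be the number of reads covering *at least one* of the sites $j,k$, and put $N_{ij}=N_{ijj}$. Response $j$ is missing when $N_{ij}=0$.

**Assumption 1 (Informative coverage).** There is a latent variable $U_i$ that determines $Y_i$. For all $j,k$, the conditional law of $N_{ijk}$ given $U_i$ is almost surely within total variation distance $\delta$ of a Poisson law with mean at least $D$.

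This holds with $\delta=0$ when reads form a Poisson process given $U_i$, with expected depth at least $D$ at each site. The intensity is otherwise unrestricted, so the marginal counts can be strongly overdispersed and dependent. With $\delta=0$, the lower bound on depth is the usual positivity condition: each conditional missingness probability is at most $e^{-D}$.

**Assumption 2 (Calls and tails).** Given $U_i$ and the positions of the reads, different reads are independent, $\mathbb EZ_{iaj}=Y_{ij}$ and $\|Z_{iaj}-Y_{ij}\|_{\psi_2}\le K$. Moreover, $\|\varepsilon_{ij}\|_{\psi_2}\le K$, $|x_{ik}|\le K$ and $\|\mathbf X\beta_j^*\|_n\le K$. We take $K\ge3$.

This includes binary calls with success probability $Y_{ij}$. It also includes *exact calls*, $Z_{iaj}=Y_{ij}$.

For $0<\tau\le e^{-2}$, define
$$L=2\log(1/\tau),\qquad S_D(z)=Lz+\pi D\cot\pi z,\qquad r=r_D(\tau)=\max_{0<t\le1/2}e^{-S_D(t)}.\tag{1}$$
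Since $S_D'(t)=L-\pi^2D/\sin^2\pi t$, the maximum is attained at $t_*=\phi/\pi$, and
$$r=\tau^{\alpha},\qquad \alpha=\frac2\pi(\phi+\sin\phi\cos\phi),\qquad \phi=\arcsin\min\{1,\pi\sqrt{D/L}\}.\tag{2}$$
Thus $\tau\le r\le1$, with $r=\tau$ if and only if $D\ge L/\pi^2$. For fixed $D$ and $\tau\to0$,
$$r=\exp\{-2\sqrt{DL}+o(1)\}.\tag{3}$$

Multiplying $\tau$ by a constant changes $r$ by a bounded factor. So does multiplying $D$ by $1+O(1/L)$, because $S_{aD}\ge aS_D$ on $(0,1/2]$ for $a\le1$, and $\min S_D\le L/2$.

## 3 Estimation

We retain the surrogate approach of Alam et al. (2025), replacing inverse observation probabilities by functions of read depth.

### 3.1 Depth weights

We seek a function $w$ with $w(0)=w(1)=0$ and $\mathbb E_\lambda w(N)\approx1$ for every $\lambda\ge D$. Start from
$$1=\lambda^2\int_0^\infty ue^{-\lambda u}\,du.$$
The Good–Toulmin statistic $(1-u)^N$ is unbiased for $e^{-\lambda u}$, but it is unbounded for $u>2$. In that range we replace it by a bounded approximation.

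For $0<t<1/2$ and real $y$, let
$$P_0(t,y)=\frac{\sin2\pi t}{\cosh2\pi y-\cos2\pi t},\qquad P_1(t,y)=\frac{\sin2\pi t}{\cosh2\pi y+\cos2\pi t}.$$
Fix $0<\eta\le1/2$ and write $S=S_{(1-\eta)D}$. Define
$$h_t(k)=e^{-S(t)}\int_{\mathbb R}(1-1/z)^ke^{S(z)}P_1(t,y)\,dy,\qquad z=\tfrac12+\mathrm iy,$$
which is real by conjugate symmetry. Put
$$A_u(k)=\begin{cases}(1-u)^k,&0<u\le2-\eta,\\ (1-\eta)^kh_t(k),&u=\eta+(1-\eta)/t,\quad 0<t<1/2.\end{cases}$$
The weights are $w(0)=w(1)=0$ and
$$w(k)=k(k-1)\int_0^\infty uA_u(k-2)\,du,\qquad k\ge2.\tag{4}$$
They do not depend on the data and may be negative.

### 3.2 Stage I

Let $\bar Z_{ij}$ be the mean call at site $j$, or zero if there is none. Set $\widetilde Y_{ij}=w(N_{ij})\bar Z_{ij}$ and $\widehat{\mathbf S}_{xy}=\mathbf X^\top\widetilde{\mathbf Y}/n$. The columns of $\widehat{\mathbf B}$ solve
$$\widehat\beta_j\in\arg\min_\beta\ \tfrac12\beta^\top\mathbf S_{xx}\beta-(\widehat{\mathbf S}_{xy})_{\bullet j}^\top\beta+\gamma_B\|\beta\|_1.\tag{5}$$

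### 3.3 Stage II

Let $\bar Z_{ijk}$ be the mean of $Z_{iaj}Z_{ibk}$ over pairs of distinct reads, with $a$ covering $j$ and $b$ covering $k$. Set it to zero if there is no such pair. Define
$$W_{ijk}=w(N_{ij})+w(N_{ik})-w(N_{ijk}),\qquad (\widehat{\mathbf S}_{yy})_{jk}=\frac1n\sum_iW_{ijk}\bar Z_{ijk}.\tag{6}$$
A pair fails to exist only if $N_{ij}=0$, $N_{ik}=0$ or $N_{ijk}=1$. In each case $W_{ijk}=0$.

Put $\widehat{\mathbf S}_{\varepsilon\varepsilon}=\widehat{\mathbf S}_{yy}-\widehat{\mathbf B}^\top\mathbf S_{xx}\widehat{\mathbf B}$. We obtain the columns of $\widehat{\boldsymbol\Theta}$ from the linear programs of Cai et al. (2011):
$$\widehat\theta_j\in\arg\min\{\|\theta\|_1:\ \|\widehat{\mathbf S}_{\varepsilon\varepsilon}\theta-\mathbf I_{\bullet j}\|_\infty\le\gamma_\Theta\}.\tag{7}$$
These do not require a positive semi-definite input.

For an unstructured precision matrix with $\mathbf B^*=0$, we use a second estimator. Given a read span $\ell$, let $\widetilde{\mathbf S}$ agree with $\widehat{\mathbf S}_{yy}$ when $|j-k|\le\ell$, and with $\widetilde{\mathbf Y}^\top\widetilde{\mathbf Y}/n$ elsewhere. Clip its eigenvalues to $[1/K,K]$ and call the inverse $\widetilde{\boldsymbol\Theta}$.

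### 3.4 Tuning parameters

In general, take $\eta=1/L$ and $\bar r=L^4r$. If $D\ge(1+\epsilon)L/\pi^2$ for some $\epsilon\in(0,1]$, one may instead take $\eta=\epsilon/2$ and $\bar r=\tau/\epsilon^2$. In either case set $\gamma_B=C_1\bar r/\sqrt s$ and $\gamma_\Theta=C_2\bar r$. Here $s$ bounds the number of nonzero entries in a column of $\mathbf B^*$, and $C_1,C_2$ are sufficiently large constants. Each theorem specifies $\tau$.

## 4 Theoretical properties

### 4.1 What read counts reveal

The first lemma supplies the upper bounds.

**Lemma 1.** With either choice in Section 3.4,
$$\sup_{\lambda\ge D}|\mathbb E_\lambda w(N)-1|\le C\bar r,\qquad \sup_k|w(k)|\le C\bar r/\tau.$$

The lower bounds require at least one of the following:
$$\delta\ge\tau,\qquad\text{or}\qquad D\le\frac{L}{4+\pi^2},\qquad\text{or}\qquad D\ge\frac{L}{\pi^2}.\tag{8}$$
In particular, (8) holds for exactly Poisson counts at any fixed depth once $\tau$ is small. The next lemma shows that coverage can make a mean shift $\theta$ as hard to detect as a shift of order $\theta\tau/r$ in complete data.

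**Lemma 2.** Assume (8), and put $\theta_0=c_0r/\sqrt L$ for a small absolute constant $c_0$. Consider one site with $Y\sim N(\theta,1)$ and exact calls. For each real $\theta$ there is a coverage mechanism whose count, given $Y$ and a latent intensity $\lambda\ge D$, is within total variation distance $\delta/2$ of $\mathrm{Poisson}(\lambda)$. These mechanisms can be chosen so that the laws $Q_\theta$ of $(N,Y1\{N\ge1\})$ satisfy:

1. If $|\theta|\le\theta_0$, then $\chi^2(Q_\theta\|Q_0)\le C\theta^2\tau^2/r^2$ and $Q_\theta+Q_{-\theta}\ge Q_0$.
2. If $|\theta|>\theta_0$, then $\mathrm{KL}(Q_\theta\|Q_0)\le\theta^2/2$.

### 4.2 Estimation error for $\widehat{\mathbf B}$

**Assumption 3 (Restricted eigenvalue condition).** For some $\kappa>0$, $\Delta^\top\mathbf S_{xx}\Delta\ge\kappa\|\Delta\|_2^2$ whenever $\|\Delta\|_1\le5\sqrt s\|\Delta\|_2$.

**Theorem 1.**

(a) Suppose Assumptions 1–3 hold, $p\ge2$, and every column of $\mathbf B^*$ is $s$-sparse. Let
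$$\max\{\sqrt{s\log(pq)/n},\ \delta\}\le\tau\le e^{-2}.$$
With probability at least $1-1/(pq)$,
$$\max_j\big\{\|\widehat\beta_j-\beta_j^*\|_2+\|\mathbf X(\widehat\beta_j-\beta_j^*)\|_n\big\}\le C\bar r.$$

(b) Let $p\ge C$, $s\le\sqrt p$, $q\le p$ and $\tau=\sqrt{s\log(pq)/n}\le e^{-2}$, and assume (8). Fix any design with $|x_{ik}|\le K$ and any estimator $\check{\mathbf B}$. There is a model satisfying Assumptions 1–2, with $s$-sparse columns, $N(0,\mathbf I)$ errors and exact calls, under which
$$\Pr\big(\max_j\|\check\beta_j-\beta_j^*\|_2\ge cr/L\big)\ge1/4.$$

At fixed depth, in the setting common to both parts, the minimax error is therefore
$$\exp\Big\{-2\sqrt{D\log\frac{n}{s\log(pq)}}\Big\}$$
up to powers of $L$. In particular, $s\log(pq)/n\to0$ suffices for consistency when $\delta=0$, as it does with complete data.

If $\delta=\tau\to0$ and $D/L$ converges, the minimax error is $\tau^{\alpha+o(1)}$, with $\alpha$ given by (2). A limit above $1/\pi^2$ gives error $O(\tau)$. A limit below $1/\pi^2$ forces a strictly smaller exponent.

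### 4.3 Estimation error for $\widehat{\boldsymbol\Theta}$

**Theorem 2.**

(a) In the setting of Theorem 1(a), suppose also that $|x_i^\top\beta_j^*|\le K$, $\|\boldsymbol\Theta^*\|_1\le K$ and $\bar r\le1$. With probability at least $1-2/(pq)$,
$$\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_{\max}\le C\bar r.$$

(b) Let $q\ge C$ and $\tau=\sqrt{(\log q)/n}\le e^{-2}$, and assume (8). For every estimator $\check{\boldsymbol\Theta}$ there is a Gaussian model satisfying Assumptions 1–2, with $\mathbf B^*=0$, exact calls, a single edge and $\|\boldsymbol\Theta^*\|_1\le K$, under which
$$\Pr\big(\|\check{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_{\max}\ge cr/L\big)\ge1/4.$$

The bounds match up to powers of $L$ when $s\log(pq)=O(\log q)$ and $\delta=O(\sqrt{(\log q)/n})$.

### 4.4 Estimation error for $\widetilde{\boldsymbol\Theta}$

**Assumption 4 (Short reads and bounded spectrum).** For $|j-k|>\ell$, the pairs $(N_{ij},\bar Z_{ij})$ and $(N_{ik},\bar Z_{ik})$ are independent given $U_i$. The eigenvalues of $\boldsymbol\Sigma^*$ lie in $[1/K,K]$.

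**Theorem 3.** Consider models with $\mathbf B^*=0$ that satisfy Assumptions 1, 2 and 4. In (a) and (b), let $C\le q\le n$ and $\tau=(nq)^{-1/4}$.

(a) If $\delta\le\tau$ and $\eta=1/L$, then
$$\mathbb E\|\widetilde{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_2\le C\sqrt q\,r\log^5n.$$

(b) Under (8), even for Gaussian errors and exact calls,
$$\inf_{\check{\boldsymbol\Theta}}\sup\ \mathbb E\|\check{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_2\ge c\min\{1,\ qr^2/\log^2n\}.$$

(c) Fix $D$, $\delta=0$ and a sufficiently small accuracy $\epsilon_0>0$. The least sample size $n^*(q)$ at which this minimax risk is at most $\epsilon_0$ satisfies
$$\log n^*(q)=(1+o(1))\frac{(\log q)^2}{8D}\qquad(q\to\infty).$$

The obstruction is a weak factor shared by all sites. Coverage conceals its effect at each site, although its total contribution to the spectrum is large.

### 4.5 A consequence for support size

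Let $R^*(m,n)$ be the minimax mean squared error, divided by $m^2$, for estimating support size from $n$ independent draws when every nonzero probability is at least $1/m$.

**Proposition 1.** If $m\ge C$ and $m\le n\le(m\log m)/14$, then
$$\frac{c\,r_{n/m}(m^{-1/2})}{\log^2m}\le\sqrt{R^*(m,n)}\le C\,r_{n/m}(m^{-1/2})\log^4m.$$

For $m\le n=o(m\log m)$, this gives
$$-\log\sqrt{R^*}\sim2\sqrt{n(\log m)/m}.$$
Propositions 1 and 3 of Wu and Yang (2019, arXiv version) place this constant between $1.579$ and $\sqrt2e\approx3.844$.

## 5 Discussion and conclusion

Read counts make regional mQTL effects estimable without a model for how the coverage intensity depends on methylation. Formula (2) gives the statistical cost. That cost is mild for sparse coefficients at logarithmic depth, and severe for the full dependence structure of a large region at fixed depth.

Several restrictions should be kept in view.

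- For exactly Poisson counts, we have not determined the exponent when $1/(4+\pi^2)<D/L<1/\pi^2$. Our upper bound has $\alpha>0.927$ throughout this window.
- Theorem 3 determines the threshold for consistency, but not the operator norm rate once consistency is possible.
- A valid lower bound $D$ must be supplied. Our lower bounds use unbounded intensities, and a fixed upper bound permits faster rates (Ali, 2026).
- Calls must be conditionally unbiased. Preferential amplification of methylated molecules within one individual and site violates Assumption 2 and is not corrected here.

We report no numerical study. The weights are large at low depth, and we have not optimized the logarithmic factors, so their performance in small cohorts remains to be assessed.

## Appendix A Technical proofs

We use the Poisson formula for a strip (Widder, 1961). Suppose $F$ is bounded and analytic on $0<\operatorname{Re}z<1/2$, and continuous up to the boundary except possibly at one point. Then, for $0<t<1/2$,
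$$F(t)=\int F(\mathrm iy)P_0(t,y)\,dy+\int F(\tfrac12+\mathrm iy)P_1(t,y)\,dy.\tag{9}$$
The two kernels are positive, and their integrals sum to one.

We also use Fano's inequality in the following form (Duchi and Wainwright, 2013). Let $V$ be uniform on a finite metric space $\mathcal V$ whose balls of radius $d$ have at most $b<|\mathcal V|$ points, and let the data have law $P_V$. For any reference law $Q$, every $\mathcal V$-valued estimator is farther than $d$ from $V$ with probability at least
$$1-\frac{\mathbb E\,\mathrm{KL}(P_V\|Q)+\log2}{\log(|\mathcal V|/b)}.\tag{10}$$

### A.1 Proof of Lemma 1

Put $D'=(1-\eta)D$ and $S=S_{D'}$. On both boundary lines of the strip, $\cot\pi z$ is purely imaginary. On $\operatorname{Re}z=1/2$ we also have $|1-1/z|=1$. Hence
$$|h_t(k)|\le e^{-S(t)}/\tau.\tag{11}$$

For $\lambda'\ge D'$, consider
$$F(z)=e^{S(z)-\lambda'/z}=\exp\{Lz+D'(\pi\cot\pi z-1/z)-(\lambda'-D')/z\}.$$
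This function is bounded in the strip, since $\pi\cot\pi z-1/z$ is bounded there and $\operatorname{Re}(1/z)\ge0$. It has modulus one on the imaginary axis away from zero. As $\mathbb E_{\lambda'}(1-1/z)^N=e^{-\lambda'/z}$, formula (9) gives
$$|\mathbb E_{\lambda'}h_t(N)-e^{-\lambda'/t}|\le e^{-S(t)}.$$

For any bounded $f$, we have $\mathbb E_\lambda[(1-\eta)^Nf(N)]=e^{-\eta\lambda}\mathbb E_{(1-\eta)\lambda}f(N)$. Therefore, for $\lambda\ge D$ and $u=\eta+(1-\eta)/t$,
$$|\mathbb E_\lambda A_u(N)-e^{-\lambda u}|\le e^{-\eta\lambda}e^{-S(t)}.$$
For $u\le2-\eta$ the difference is zero.

Define $J=\int_0^{1/2}t^{-3}e^{-S(t)}dt$, which is finite, and note that $u\le1/t$ and $|du/dt|\le t^{-2}$. By (11), Fubini's theorem applies and gives $\mathbb E_\lambda w=\lambda^2\int_0^\infty u\,\mathbb E_\lambda A_u\,du$. Thus
$$|\mathbb E_\lambda w-1|\le\lambda^2e^{-\eta\lambda}J\le J/\eta^2.\tag{12}$$

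The range $u\le2-\eta$ contributes $1-(\eta-1)^k-k(2-\eta)(\eta-1)^{k-1}$ to (4). Use (11) on the remaining range, together with $k(1-\eta)^{k-1}\le1/\eta$ and $k^2(1-\eta)^{k-2}\le4/\eta^2$. This yields
$$|w(k)|\le2+2/\eta+4J/(\eta^2\tau).\tag{13}$$

It remains to bound $J$. First let $\eta=1/L$ and $t_0=D_0/(4L)$. For $t\le1/4$ we have $\pi\cot\pi t\ge\pi/(4t)$. So for $t\le t_0$,
$$S(t)\ge D_0/(4t)\ge L/2+D_0/(8t),$$
and this range contributes at most $C\tau$ to $J$. For $t_0<t\le1/2$,
$$S(t)\ge(1-\eta)\log(1/r)\ge\log(1/r)-1/2,$$
and this range contributes at most $CL^2r$. Hence $J\le CL^2r$.

With the second choice of $\eta$, we have $D'\ge L/\pi^2$. Then $S(t)\ge L/2+Lf(t)$, where $f(t)=t-1/2+\pi^{-1}\cot\pi t$. This function is nonnegative and behaves like $1/(\pi^2t)$ near zero. Thus $J\le\tau\int_0^{1/2}t^{-3}e^{-f(t)}dt\le C\tau$. Substitution in (12) and (13) completes both cases. ∎

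### A.2 Proof of Lemma 2

If $r\le2\tau$, take $N\sim\mathrm{Poisson}(D)$ independently of $Y$. With complete data the two divergences are $e^{\theta^2}-1$ and $\theta^2/2$. The likelihood ratios for $\pm\theta$ sum to $2e^{-\theta^2/2}\cosh\theta y$, which is at least one for $|\theta|\le1$. All claims follow by data processing.

From now on suppose $r>2\tau$. Then $L>\pi^2D$ and $t_*<1/2$.

**Step 1: a signed mixture concentrated on zero counts.** Define
$$\lambda(z)=-z^2S_D'(z)=z^2\Big(\frac{\pi^2D}{\sin^2\pi z}-L\Big),\qquad F_k(z)=p_k(\lambda(z))\,e^{\lambda(z)/z-S_D(z)}.$$
The poles $D/z$ in the exponent cancel, so $F_k$ is analytic on the closed strip. As $|\operatorname{Im}z|\to\infty$ in the strip, $\lambda(z)=-Lz^2+o(1)$. Consequently both $|\lambda(z)|-\operatorname{Re}\lambda(z)$ and $\operatorname{Re}\{\lambda(z)/z-S_D(z)\}$ are bounded. Since
$$|p_k(\lambda)|=p_k(|\lambda|)e^{|\lambda|-\operatorname{Re}\lambda},$$
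the function $F_k$ is bounded. We evaluate it in three places.

- At $t_*$ we have $\lambda(t_*)=0$, so $F_k(t_*)=r1\{k=0\}$.
- At $z=\mathrm iy$ the exponential factor has modulus one, and
$$\lambda(z)=D(\pi y/\sinh\pi y)^2+Ly^2\ge D.$$
The inequality uses $(x/\sinh x)^2\ge1-\tanh^2x\ge1-x^2$.
- At $z=\frac12+\mathrm iy$ we have $\lambda(z)=-vz^2$, with $v=L-\pi^2D/\cosh^2\pi y>0$. Here $|\lambda|-\operatorname{Re}\lambda=v/2$, $\operatorname{Re}(\lambda/z)=-v/2$ and $\operatorname{Re}S_D=L/2$. Hence $|F_k(z)|=\tau p_k(|\lambda(z)|)$, and $|\lambda(z)|\ge(L-\pi^2D)/4$.

Let $\nu$ be the image under $y\mapsto\lambda(\mathrm iy)$ of the signed measure
$$\operatorname{Re}\{e^{\lambda(\mathrm iy)/(\mathrm iy)-S_D(\mathrm iy)}\}P_0(t_*,y)\,dy.$$
Let $\mu$ be the image of $P_1(t_*,y)\,dy$ under $y\mapsto|\lambda(\frac12+\mathrm iy)|$. Then $\nu$ is supported on $[D,\infty)$, and $|\nu|+\mu$ has mass at most one. Taking real parts in (9) gives
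$$\int p_k\,d\nu=r1\{k=0\}+e_k,\qquad |e_k|\le\tau\int p_k\,d\mu\qquad(k\ge0).\tag{14}$$
Summing over $k$ shows that the total signed mass $r'=\nu([D,\infty))$ satisfies $r'\ge r-\tau\ge r/2$.

**Step 2: the mechanism.** Let $\Pi\ge|\nu|$ be a probability measure on $[D,\infty)$. If $D\le L/(4+\pi^2)$, then $\mu$ is also supported there, and we choose $\Pi\ge|\nu|+\mu$. Put $\bar p_k=\int p_k\,d\Pi$. By (14), $\bar p_0\ge r-\tau\ge\tau$.

Set $g(y)=e^{\theta y-\theta^2/2}-1$ and $T=\sqrt{6L}$. Let $\tilde g=g1\{|y|\le T\}$ if $|\theta|\le\theta_0$, and $\tilde g=0$ otherwise. For small $c_0$ we have $|\tilde g|\le r/32\le r'/16$. Given $Y=y$, draw $\lambda$ from the probability measure
$$\frac{\Pi+\tilde g(y)\nu/r'}{1+\tilde g(y)},$$
and draw $N\sim\mathrm{Poisson}(\lambda)$. With $c_k=e_k/(r'\bar p_k)$, equation (14) gives
$$\Pr(N=k\mid Y=y)=\bar p_k\,\frac{1+c_k\tilde g(y)}{1+\tilde g(y)},\qquad k\ge1.\tag{15}$$
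If $D\le L/(4+\pi^2)$, then $\Pi\ge\mu$, and so $|c_k|\le2\tau/r$.

Otherwise (8) gives $\delta\ge\tau$, and we modify the count. With probability $\zeta=\tau/2$, replace it by a draw from $H_y$, where
$$H_y(k)=\frac{m_k-(1-\zeta)\tilde g(y)e_k/(\zeta r')}{1+\tilde g(y)},\qquad m_k=\tfrac12\int p_k\,d\mu,\qquad k\ge1.$$
The subtracted term is at most $m_k/4$ in absolute value. These masses are therefore nonnegative and sum to less than one, and we put the remainder at zero. The terms involving $e_k$ now cancel. Thus (15) holds with $c_k=0$ and with $\bar p_k$ replaced by $(1-\zeta)\bar p_k+\zeta m_k$.

In both cases (15) holds for a probability vector $\bar p$ that does not depend on $\theta$, with $\bar p_0\ge\tau/2$ and $|c_k|\le2\tau/r\le1$.

**Step 3: the observed laws.** If $\theta=0$ or $|\theta|>\theta_0$, the count has law $\bar p$ independently of $Y$. This proves the second claim.

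Now let $|\theta|\le\theta_0$, and let $\varphi$ be the standard normal density. On $\{N=k\ge1\}$, the ratio $dQ_\theta/dQ_0$ equals $1+c_kg(y)$ for $|y|\le T$, and $1+g(y)$ for $|y|>T$. Since $|g(y)|\le|\theta|(1+|y|)e^{|y|}$,
$$I:=\int_{|y|>T}g^2\varphi\le C\theta^2e^{-T^2/4}=C\theta^2\tau^3.$$
Because $\int g\varphi=0$, the probability of $N=0$ changes by at most $2|\int_{|y|>T}g\varphi|\le2\sqrt I$. Therefore
$$\chi^2(Q_\theta\|Q_0)\le(2\tau/r)^2(e^{\theta^2}-1)+I+8I/\tau\le C\theta^2\tau^2/r^2.$$
For small $c_0$, the likelihood ratio is at least $1/2$ on $\{N=0\}$ and on $\{N\ge1,|y|\le T\}$. On the remaining set, the ratios for $\pm\theta$ sum to $2e^{-\theta^2/2}\cosh\theta y\ge1$. This proves the first claim. ∎

We will use one consequence. Suppose $\theta$ is random, with $\Pr(|\theta|>x)\le2e^{-x^2/(2\sigma^2)}$ and $\sigma\le c_0r/(2L)$. By Cauchy–Schwarz, $\mathbb E[\theta^21\{|\theta|>\theta_0\}]\le C\sigma^2e^{-L}$. Since $\mathrm{KL}\le\chi^2$ and $r\le1$, Lemma 2 gives
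$$\mathbb E\,\mathrm{KL}(Q_\theta\|Q_0)\le C\sigma^2\tau^2/r^2.\tag{16}$$

### A.3 Proof of Theorem 1

**(a)** Put $M=\bar r/\tau\ge1$. By Lemma 1, Assumption 1 and $\delta\le\tau$,
$$|\mathbb E\{w(N_{ijk})\mid U_i\}-1|\le C\bar r+CM\delta\le C\bar r.\tag{17}$$
As $w(0)=0$, we have $\mathbb E(\widetilde Y_{ij}\mid U_i)=Y_{ij}\mathbb E\{w(N_{ij})\mid U_i\}$. Write $\widetilde Y_{ij}=x_i^\top\beta_j^*+b_{ij}+\xi_{ij}$, with $b_{ij}$ deterministic and $\mathbb E\xi_{ij}=0$. Then
$$|b_{ij}|\le C\bar r(1+|x_i^\top\beta_j^*|),\qquad \|\xi_{ij}\|_{\psi_2}\le CM(1+|x_i^\top\beta_j^*|).$$
Thus $\|b_{\bullet j}\|_n\le C\bar r$. The sub-Gaussian Hoeffding inequality and a union bound give, with probability at least $1-1/(pq)$,
$$\max_j\|\mathbf X^\top\xi_{\bullet j}/n\|_\infty\le CM\sqrt{\log(pq)/n}\le C\bar r/\sqrt s.$$
Choose $C_1$ so that this is at most $\gamma_B/2$ and $\|b_{\bullet j}\|_n^2\le\gamma_B^2s/2$.

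We now follow the standard Lasso argument (Bickel et al., 2009), keeping the bias in the prediction norm. Let $\Delta=\widehat\beta_j-\beta_j^*$, and let $\mathcal S$ be the support of $\beta_j^*$. Optimality in (5), together with $\|b\|_n\|\mathbf X\Delta\|_n\le\|b\|_n^2+\|\mathbf X\Delta\|_n^2/4$, gives
$$\tfrac14\|\mathbf X\Delta\|_n^2+\tfrac12\gamma_B\|\Delta_{\mathcal S^c}\|_1\le\tfrac12\gamma_B^2s+\tfrac32\gamma_B\|\Delta_{\mathcal S}\|_1.\tag{18}$$
Hence $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2+\gamma_Bs$. If $\|\Delta\|_2>\gamma_B\sqrt s$, then Assumption 3 applies, and (18) gives $\kappa\|\Delta\|_2^2/4\le2\gamma_B\sqrt s\|\Delta\|_2$. In either case $\|\Delta\|_2\le C\bar r$. Substituting in (18) gives $\|\mathbf X\Delta\|_n\le C\bar r$.

**(b)** Form $s$ disjoint blocks of $\lfloor p/s\rfloor$ covariates. Independently in each block, choose a uniform position and a uniform sign, and give that coefficient magnitude $a/\sqrt s$. Here $a=c_1r/(KL)$ for a small $c_1\le c_0/2$. This defines $\beta_1^*$, and all other columns are zero.

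At site 1 of individual $i$, use Lemma 2 with $\theta=x_i^\top\beta_1^*$. Give the other sites independent $\mathrm{Poisson}(D)$ counts. In this and the later constructions, each read covers one site.

By Hoeffding's inequality, (16) applies with $\sigma=Ka$. The average divergence of the full data from the model with $\beta_1^*=0$ is at most
$$Cc_1^2n\tau^2\le2Cc_1^2s\log p.$$
Each block has $m_0=2\lfloor p/s\rfloor\ge\sqrt p$ configurations. A Hamming ball of radius $s/2$, counted in blocks, has at most $2^sm_0^{s/2}$ points. For large $p$, the denominator in (10) is therefore at least $(s\log p)/5$. For small $c_1$, any decoder then misses more than half the blocks with probability at least $1/2$.

Decode $\check\beta_1$ by taking the nearest configuration in each block. Each mistake contributes at least $a^2/(2s)$ to the squared error. So $\|\check\beta_1-\beta_1^*\|_2\ge a/2$ with probability at least $1/2$.

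Finally, $\mathbb E\|\mathbf X\beta_1^*\|_n^2\le K^2a^2$, so the prior violates Assumption 2 with probability at most $a^2\le1/4$. Some admissible parameter therefore has error probability at least $1/4$. ∎

### A.4 Proof of Theorem 2

**(a)** Whenever $W_{ijk}\ne0$, the statistic $\bar Z_{ijk}$ averages products from distinct reads. Its conditional mean is then $Y_{ij}Y_{ik}$. Applying (17) to the three terms of (6) gives
$$|\mathbb E(W_{ijk}\bar Z_{ijk})-\mathbb E(Y_{ij}Y_{ik})|\le C\bar r.\tag{19}$$
Moreover,
$$|Z_{iaj}Z_{ibk}|\le Y_{ij}^2+Y_{ik}^2+(Z_{iaj}-Y_{ij})^2+(Z_{ibk}-Y_{ik})^2.$$
Averaging over pairs and applying the triangle inequality conditionally gives $\|W_{ijk}\bar Z_{ijk}\|_{\psi_1}\le CM$. Bernstein's inequality now shows that, with probability at least $1-1/(pq)$,
$$\|\widehat{\mathbf S}_{yy}-\mathbf B^{*\top}\mathbf S_{xx}\mathbf B^*-\boldsymbol\Sigma^*\|_{\max}\le C\bar r+CM\sqrt{\log(pq)/n}\le C\bar r.$$
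The prediction bound in Theorem 1(a) and Cauchy–Schwarz give
$$\|\widehat{\mathbf B}^\top\mathbf S_{xx}\widehat{\mathbf B}-\mathbf B^{*\top}\mathbf S_{xx}\mathbf B^*\|_{\max}\le C(\bar r+\bar r^2).$$
For large $C_2$ it follows that $K\|\widehat{\mathbf S}_{\varepsilon\varepsilon}-\boldsymbol\Sigma^*\|_{\max}\le\gamma_\Theta$. The true column $\theta_j^*$ is then feasible in (7), so $\|\widehat\theta_j\|_1\le K$. Hence
$$\|\widehat\theta_j-\theta_j^*\|_\infty\le K\|\boldsymbol\Sigma^*\widehat\theta_j-\mathbf I_{\bullet j}\|_\infty\le2K\gamma_\Theta.$$

**(b)** Let $a=c_1r/L$ for a small $c_1\le c_0/2$. Under hypothesis $j\in\{2,\dots,q\}$, the responses at sites $2,\dots,q$ are independent standard normals with independent $\mathrm{Poisson}(D)$ coverage. Given them, $Y_{i1}\sim N(aY_{ij},1)$, and site 1 uses Lemma 2 with $\theta=aY_{ij}$.

The precision matrix differs from $\mathbf I$ only in $\Theta_{1j}=\Theta_{j1}=-a$ and $\Theta_{jj}=1+a^2$. These models satisfy the stated conditions and are separated by $a$ in maximum norm.

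Reveal all responses at sites $2,\dots,q$, which can only help the estimator. By (16), each hypothesis has divergence at most $Cc_1^2n\tau^2=Cc_1^2\log q$ from the model with $a=0$. Inequality (10), with $d=0$, proves the claim. ∎

### A.5 Proof of Theorem 3

**(a)** Since $\bar r\le r\log^4n$, it suffices to prove the bound $C\sqrt q\,\bar r\log n$. The error never exceeds $K$, so we may assume $\sqrt q\,\bar r\log n\le1$. Define
$$\mathbf H=\frac1n\sum_i\widetilde Y_i\widetilde Y_i^\top,\qquad V_i=\mathbb E(\widetilde Y_i\mid U_i),\qquad \mathbf H_0=\frac1n\sum_i\mathbb EV_iV_i^\top.$$
By (17), $\mathbb E\|V_i-Y_i\|_2^2\le Cq\bar r^2$. Cauchy–Schwarz and $\|\boldsymbol\Sigma^*\|_2\le K$ give
$$\|\mathbf H_0-\boldsymbol\Sigma^*\|_2\le C\sqrt q\,\bar r.\tag{20}$$
By Assumption 4, $\mathbb E\mathbf H-\mathbf H_0$ vanishes outside the band $|j-k|\le\ell$. Its entries are $O(M^2)$, where again $M=\bar r/\tau$. Thus $\|\mathbb E\mathbf H\|_2\le CM^2$.

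For fixed vectors $y_i\in\mathbb R^q$ and independent uniform signs $\sigma_i$, Rudelson (1999) proves
$$\mathbb E\Big\|\sum_i\sigma_iy_iy_i^\top\Big\|_2\le C\sqrt{\log q}\,\max_i\|y_i\|_2\,\Big\|\sum_iy_iy_i^\top\Big\|_2^{1/2}.$$
Here $\|\widetilde Y_i\|_2^2$ has $\psi_1$-norm at most $CqM^2$, so $\mathbb E\max_i\|\widetilde Y_i\|_2^2\le CqM^2\log n$. Write $E=\mathbb E\|\mathbf H-\mathbb E\mathbf H\|_2$. Symmetrization and Cauchy–Schwarz give
$$E\le CM\sqrt{q/n}\,(\log n)(E+CM^2)^{1/2}.$$
Solving this inequality and using $q\le n$,
$$E\le CM^2\sqrt{q/n}\log^2n=Cq\bar r^2\log^2n.\tag{21}$$
By (19) and Bernstein's inequality,
$$\mathbb E\|\widehat{\mathbf S}_{yy}-\boldsymbol\Sigma^*\|_{\max}\le C\bar r+CM\sqrt{(\log q)/n}\le C\bar r\sqrt{\log n}.\tag{22}$$

Let $\mathcal B$ retain the entries inside the band, so that $\|\mathcal B(\mathbf A)\|_2\le(2\ell+1)\|\mathbf A\|_{\max}$. We have
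$$\widetilde{\mathbf S}-\boldsymbol\Sigma^*=(\mathrm{Id}-\mathcal B)(\mathbf H-\mathbb E\mathbf H+\mathbf H_0-\boldsymbol\Sigma^*)+\mathcal B(\widehat{\mathbf S}_{yy}-\boldsymbol\Sigma^*).$$
By (20)–(22), its expected spectral norm is at most $C\sqrt q\,\bar r\log n$. Clipping at most doubles the error, and inversion multiplies it by at most $K^2$.

**(b)** For a small $c_1\le1$, put
$$a^2=\min\{1/q,\ c_1\theta_0^2/(4\log n)\}.$$
Fix $v\in\{-1,1\}^q$. For each individual draw $G\sim N(0,1)$. Given $G$, generate the sites independently from Lemma 2, with $\theta=av_jG$ at site $j$. The responses have law $N(0,\mathbf I+a^2vv^\top)$, and Assumptions 1, 2 and 4 hold. The precision matrix is
$$\boldsymbol\Theta_v=\mathbf I-\frac{a^2}{1+qa^2}vv^\top.$$
By Hoeffding's inequality and greedy selection, there are at least $e^{q/8}/2$ sign vectors with pairwise $|v^\top v'|\le q/2$. Their precision matrices are separated by at least $qa^2/3$ in spectral norm.

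Condition each $G$ on $|G|\le2\sqrt{\log n}$. This changes the law of the sample by at most $2/n$ in total variation. For the conditioned variable, let $\bar Q=\mathbb EQ_{aG}$ and $f_\theta=dQ_\theta/d\bar Q-1$.

By symmetry and Lemma 2, $\bar Q\ge Q_0/2$. The triangle inequality in $L^2(Q_0)$ then gives
$$\|f_\theta\|^2_{L^2(\bar Q)}\le\omega:=Cc_1\tau^2\qquad\text{whenever }\theta^2\le c_1\theta_0^2.$$
Also $\mathbb Ef_{av_jG}=0$ for either value of $v_j$.

Let $P_v$ be the observed law of one individual, and let $G'$ be an independent copy of $G$. Then
$$1+\chi^2(P_v\|\bar Q^{\otimes q})=\mathbb E\prod_{j=1}^q\big(1+\langle f_{av_jG},f_{av_jG'}\rangle_{\bar Q}\big).$$
The linear terms in this product have mean zero. Moreover $q\omega=Cc_1\sqrt{q/n}\le1$. Hence
$$\chi^2(P_v\|\bar Q^{\otimes q})\le\sum_{k\ge2}\binom qk\omega^k\le(q\omega)^2.$$
The Kullback–Leibler divergence for $n$ individuals is at most $n(q\omega)^2=C^2c_1^2q$. For small $c_1$, inequality (10) gives a decoding error probability of at least $1/2$, and at least $1/2-2/n$ after removing the conditioning. The risk is therefore at least $cqa^2$. Since $L\le\log n$, this is the stated bound.

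**(c)** Fix $\epsilon\in(0,1)$ and take $\log n\sim(1\pm\epsilon)(\log q)^2/(8D)$. For large $q$ we have $q\le n$, and (8) holds. Since $L=\frac12\log(nq)$, equation (3) gives
$$qr^2=q^{1-\sqrt{1\pm\epsilon}+o(1)},\qquad \log n=q^{o(1)}.$$
With the plus sign, the upper bound in (a) tends to zero. With the minus sign, the lower bound in (b) is a constant that does not depend on $\epsilon$. The minimax risk is nonincreasing in $n$, which proves (c). ∎

### A.6 Proof of Proposition 1

Here $D=n/m\ge1$, $\tau=m^{-1/2}$ and $L=\log m$. By (2), $r\ge\tau^{0.93}$. Recall that multiplying $D$ by $1+O(1/L)$ changes $r$ by a bounded factor.

For the upper bound, use a Poisson number of observations with mean $(1-1/L)n$. This number exceeds $n$ with probability at most $e^{-cn/L^2}$, which is negligible compared with $r^2$. The symbols in the support have independent Poisson counts $N_j$ with means at least $(1-1/L)D$. Construct $w$ for this depth. By Lemma 1, $\sum_jw(N_j)$ has bias at most $Cm\bar r$ and variance at most $Cm(\bar r/\tau)^2=Cm^2\bar r^2$. Clipping it to $[0,m]$ gives the claim.

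For the lower bound, apply Step 1 of Section A.2 at depth $D^+=(1+2/L)D$. For large $m$ we have $D^+\le L/(4+\pi^2)$, so both $\nu$ and $\mu$ are supported on $[D^+,\infty)$. On the boundary lines $|\lambda(z)|\le CL(1+y^2)$, and the kernels decay exponentially in $y$. Hence $|\nu|+\mu$ has second moment $O(L^2)$.

Let $\zeta=c_1/L^2$ for a small $c_1$, and write $[x]$ for the unit mass at $x$. Define
$$\Pi_0=\tfrac12[0]+\zeta(|\nu|+\mu)+a[b],\qquad \Pi_1=\Pi_0+\zeta(\nu-r'[0]).$$
Choose $a,b$ so that $\Pi_0$ has mass one and mean $(1+1/L)D$. Then $b=(2+o(1))D$, both measures are probability laws on $\{0\}\cup[D^+,\infty)$, and their means differ by at most $D/(2L)$.

By (14), the two Poisson mixtures have $\chi^2$-divergence at most $\zeta\tau^2+2\zeta^2\tau^2=o(1/m)$. The laws of $m$ independent counts are therefore at total variation distance $o(1)$.

Draw intensities $\lambda_1,\dots,\lambda_m$ independently from either prior. By Chebyshev's inequality, with probability tending to one,
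$$\Big(1+\frac1{4L}\Big)n\le\sum_j\lambda_j\le mD^+,$$
and the total count is at least $n$. The distribution proportional to $(\lambda_j)$ then has all nonzero masses at least $1/m$. Listing the counted symbols in random order and keeping the first $n$ gives $n$ independent draws from it.

Under the two priors, the support size has standard deviation at most $\sqrt m$, and its means differ by $m\zeta r'\ge cmr/L^2\gg\sqrt m$. An estimator whose root mean squared error is below a small multiple of $mr/L^2$ would distinguish the priors. This contradicts the total variation bound. ∎
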